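\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\risk}{\mathcal R_\tau}
\newcommand{\hbeta}{\widehat\beta}
\newcommand{\htau}{\widehat\tau}
\newcommand{\ind}{\mathbf 1}

\title{Identification Thresholds for Saturated Fixed-Effect\\ Specifications with Feedback}
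\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a slope can be estimated in a regression with many fixed effects when the scalar treatment may respond in any way to past outcomes. The fixed-effect design is arbitrary but nonrandom, and the errors are martingale differences with conditional variance at most $\sigma^2$. There are three results. First, counting errors on the event that the within sum of squares of the treatment is at least $\tau^2$, the worst-case mean squared error of least squares is $(1+o(1))\sigma^2\Lambda/\tau^2$ as $\Lambda\to\infty$. Here $\Lambda$ is the sum of the real-time leverages minus the number of effects. Second, the minimax value over all estimators is $(1+o(1))\sigma^2\Gamma/\tau^2$, where $\Gamma\in[\Lambda/4,\Lambda]$ solves a semidefinite program determined by the design. This gives an asymptotically exact Stock--Yogo-type threshold for accuracy, design by design, with a closed form in balanced panels. Third, for every design and every known Gaussian law of the treatment, we find a concentration parameter $\mu^2$ such that the minimax error, in probability, is $\sigma/\mu$ up to absolute constants. This rate can be parametric when least squares is inconsistent and no predetermined instrument is relevant.
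\end{abstract}

\section{Introduction}\label{sec-intro}

Regressions with worker and firm effects \citep{AKM}, with pair and country-year effects, or with unit and group-by-date effects absorb much of the variation in the treatment. What remains is the within sum of squares $\htau^2=X'MX$, where $M$ partials out the fixed effects (FE). \citet{Halk} asks whether this quantity acts like the concentration parameter of an instrumental-variables (IV) model, and whether it has a threshold in the sense of \citet{SY}. He answers no under strict exogeneity, since least squares is then unbiased however little variation survives. He observes that a threshold needs a source of bias from outside that model, and takes up measurement error in \citet{HalkME}.

We study the same two questions when the treatment is only predetermined. Policies, prices and inputs react to past outcomes, and in the presence of FE this feedback biases least squares \citep{Nickell}. The bias of one estimator does not settle either question, because another estimator might remove it. We therefore compare all estimators and leave the feedback unrestricted. It may be nonlinear and nonstationary, depend on the FE, and run from one unit's outcomes to another unit's treatment. We assume that the FE design is nonrandom and that the errors are martingale differences with conditional variance at most $\sigma^2$. There is no condition on the number of FE factors, on leverage, on connectivity, or on the saturation ratio $\rho=d/n<1$, where $d$ is the number of effects. In this model both questions have a positive answer.

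First, the worst case for least squares is governed by leverage. Let $h_i$ be the leverage of observation $i$ in the FE regression that uses only the data up to its own date, and put $\Lambda=\sum_i h_i-d$. Counting errors on the event $\htau^2\ge\tau^2$, least squares has root mean squared error at most $(\sqrt\Lambda+\sqrt2)\,\sigma/\tau$. The leading term is attained as $\Lambda\to\infty$ (Theorem~\ref{thm-ols}).

Second, and this is the main result, we find the best that any estimator can do. For every design, the minimax root mean squared error on the same event is
\[
\big\{\sqrt\Gamma+O\big((1+\Gamma)^{3/10}\big)\big\}\,\frac{\sigma}{\tau},
\]
with an absolute implied constant (Theorem~\ref{thm-main}). The number $\Gamma$ is the value of a semidefinite program built from the FE dummies and the dates. An IV estimator with a deliberately endogenous instrument attains the bound without knowledge of $\sigma$, $\tau$ or the law of the treatment. Hence, as $\Gamma\to\infty$, a root mean squared error of $\eta$ can be guaranteed exactly when the cutoff satisfies
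\[
\tau^2\ \ge\ (1+o(1))\,\Gamma\,\sigma^2/\eta^2 .
\]
The obstruction is a failure of identification. Two slopes can generate identical data when their distance is below $2\sigma(\Gamma/\E\htau^2)^{1/2}$, and cannot when it is above. Since $\Lambda/4\le\Gamma\le\Lambda$, no bias correction or moment estimator can asymptotically improve on the worst-case error of least squares by more than a factor of two.

Third, we find the concentration parameter of a given treatment process. For any design and any known Gaussian law of $X$, the minimax error over all feedback compatible with that law is, in probability, $\sigma/\mu$ up to absolute constants (Theorem~\ref{thm-mu}). The number $\mu$ is a distance between the impulse responses of the treatment and the FE space. It is at least the first-stage strength of the usual internal instruments and can be far larger.

Appendix~\ref{app-ar} turns the third result into an Anderson--Rubin confidence set. Given the bound $\sigma$, the set is valid in finite samples for every treatment process. Its length has the optimal order when a working Gaussian law is correct.

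\paragraph{Related literature.}
\citet{CJN} treat inference with many controls that are strictly exogenous. The standard response to feedback is to use lagged variables as instruments \citep{AH,AB,ArellanoBover}; see \citet{Bonhomme} for a survey. These instruments are weak for persistent series \citep{BB,BW}, and the quadratic moments of \citet{AS} need not have a unique root \citep{GHX}. \citet{MS} correct least squares with an endogenous instrument when feedback is linear and lasts finitely many periods. \citet{MSJ} construct correctly centered internal instruments and identification-robust tests for general controls. \citet{Lee} obtains finite bounds in random-coefficient models with feedback. None of these papers determines the best attainable error.

The closest work concerns adaptively collected data. \citet{LW} bound least squares through sequential leverages. With a single intercept, the extremal feedback in Theorem~\ref{thm-ols} is essentially the example of \citet{LR}, so that theorem is a design-specific sharpening of classical ideas. \citet{Khamaru} prove a lower bound of order $d\log n$ for the scaled risk of any estimator, using one specially built design with $n$ at least of order $d^3$; see also \citet{Lattimore}. \citet{Lin} show that the factor $d$ disappears for i.i.d.\ controls when $n$ is large relative to $d^2$. Theorem~\ref{thm-main} gives the exact leading constant for each design, including those with $d$ proportional to $n$. Theorem~\ref{thm-mu} gives the rate for each Gaussian treatment law. The strategy of deriving a linear estimator from the dual of a two-point problem is due to \citet{Donoho}. \citet{AWZ} use the duality of the operator and nuclear norms to bound bias under interactive effects.

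Section~\ref{sec-setup} sets out the model, defines $\Lambda$ and $\Gamma$, and proves two tools. Section~\ref{sec-est} contains the three theorems. Section~\ref{sec-panel} evaluates them in panel designs, and Section~\ref{sec-disc} discusses their scope.

\section{Setup and Design Diagnostics}\label{sec-setup}

\subsection{Model and risk}

Each observation $i\in\{1,\dots,n\}$ has a date $t(i)\in\{1,\dots,T\}$. For $v\in\R^n$, the subvector $v_t$ collects the coordinates of date $t$. The model is
\begin{equation}\label{eq-model}
Y=X\beta+D\alpha+u,
\end{equation}
where $X\in\R^n$ is the treatment and $D$ is a nonrandom $n\times d$ matrix of rank $d<n$. We call the columns of $D$ fixed effects, but they may be any nonrandom controls. The \emph{design} is $D$ together with the dates. Put
\[
M=I-D(D'D)^{-1}D',\qquad \htau^2=X'MX,\qquad \hbeta=X'MY/\htau^2 .
\]
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle A,B\rangle=\tr(A'B)$. The $j$th column of $B$ is $B_{\cdot j}$, and $\col(B)$ is its column space.

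\begin{assumption}\label{ass}
There is a filtration $\F_0\subseteq\dots\subseteq\F_T$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $\alpha$ is $\F_0$-measurable, $X_t$ is $\F_{t-1}$-measurable, $u_t$ is $\F_t$-measurable, and $\E\|X\|^2<\infty$;
\item $\E[u_t\mid\F_{t-1}]=0$ and $\E[u_tu_t'\mid\F_{t-1}]\preceq\sigma^2I$.
\end{enumerate}
\end{assumption}

The assumption allows conditional heteroskedasticity and implies $\E[uu']\preceq\sigma^2I$. A random vector $\zeta$ is \emph{predetermined} if each $\zeta_t$ is $\F_{t-1}$-measurable. Let $\cP$ be the class of all models satisfying \eqref{eq-model} and Assumption~\ref{ass}, for a given design and $\sigma>0$ and any $\beta\in\R$. A model is \emph{Gaussian} if $(\alpha,X,u)$ is jointly normal and $u\sim N(0,\sigma^2I)$.

A threshold rule promises an accurate estimate whenever the diagnostic clears a cutoff. For an estimator $b=b(Y,X)$ and a cutoff $\tau>0$ we therefore define
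\begin{equation}\label{eq-risk}
\risk(b)=\frac{\tau}{\sigma}\,\sup_{\cP}\Big(\E\big[(b-\beta)^2\,\ind\{\htau\ge\tau\}\big]\Big)^{1/2}.
\end{equation}
The unit $\sigma/\tau$ is the textbook standard error at the cutoff. Over models with $\E[u\mid X]=0$ and $\E[uu'\mid X]\preceq\sigma^2I$, the corresponding risk of $\hbeta$ is one in every design.

\subsection{Two design quantities}

Let $J_t$ be the diagonal $0$--$1$ matrix that keeps the dates up to $t$, with $J_0=0$, and let $\Delta_t=J_t-J_{t-1}$. Put $\cL_t=\col(J_tD)$. Let $P_t$ be the orthogonal projection onto $\cL_t$, and set $M_t=J_t-P_t$. Then $M_t$ is the orthogonal projection onto $\{v: v=J_tv,\ D'v=0\}$. These spaces increase with $t$, and $M_T=M$. The \emph{real-time leverage} of observation $i$ is $h_i=(P_{t(i)})_{ii}$, and the first design quantity is
\begin{equation}\label{eq-Lambda}
\Lambda=\sum_{i=1}^n h_i-d .
\end{equation}

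A \emph{dated matrix} is a matrix $B$ with $n$ rows whose $j$th column has been assigned a date $r(j)\in\{0,\dots,T\}$. We split it as $B=B^{\le}+B^{>}$. The part $B^{\le}$ keeps the entries with $t(i)\le r(j)$, and $B^{>}$ keeps the rest. A dated matrix $V$ is \emph{truncated} if $V_{\cdot j}\in\cL_{r(j)}$ for every $j$, or equivalently if $V=(D\Theta)^{\le}$ for some $\Theta$. Each of its columns is a combination of FE dummies that is switched off after some date. The second design quantity is
\begin{equation}\label{eq-Gamma}
\Gamma=\max\big\{\|MV\|_F^2:\ V\text{ truncated},\ \|V\|\le1\big\},
\end{equation}
where the number of columns and their dates are free. Setting $S_t=\sum_{r(j)=t}V_{\cdot j}V_{\cdot j}'$ turns this into the semidefinite program
\[
\Gamma=\max\Big\{\sum_t\tr(MS_t):\ S_t=P_tS_tP_t\succeq0,\ \ \sum_tS_t\preceq I\Big\}.
\]
Its feasible set is compact, so the maximum is attained. Finally, define
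\[
H=\sum_tP_t\Delta_t,\qquad R=\sum_tM_t\Delta_t=I-H .
\]

\begin{lemma}[Comparison of the design quantities]\label{lem-compare}
We have $\|R\|\le1$, $MR=R$, $M=R+MH$ and $\|MH\|_F^2=\Lambda$. Moreover,
\[
\Lambda/4\le\Gamma\le\Lambda\le n-d .
\]
\end{lemma}

\begin{proof}
The matrices $\Pi_t=M_t-M_{t-1}$ are mutually orthogonal projections, and $M_t\Delta_t=\Pi_t\Delta_t$. Hence $\|Rv\|^2=\sum_t\|\Pi_t\Delta_tv\|^2\le\|v\|^2$. From $MM_t=M_t$ we get $MR=R$, and so $MH=M-R$. Both $\tr R$ and $\|R\|_F^2$ equal $\sum_i(1-h_i)$. Therefore
\[
\|MH\|_F^2=\tr M-2\tr R+\|R\|_F^2=(n-d)-\sum_i(1-h_i)=\Lambda,
\]
which also gives $\Lambda\le n-d$.

Give column $i$ of $H$ the date $t(i)$. Then $H$ is truncated and $\|H\|\le2$, so $V=H/2$ shows that $\Gamma\ge\Lambda/4$.

If $v\in\cL_r$, then $M_tv=0$ for $t\le r$ and $\Delta_tv=0$ for $t>r$, so $v'Rv=0$. For truncated $V$ with $\|V\|\le1$ it follows that
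\[
\|MV\|_F^2=\tr\{V'(M-R)V\}=\langle MV,MHV\rangle\le\|MV\|_F\sqrt\Lambda .
\]
Thus $\Gamma\le\Lambda$.
\end{proof}

The bound $\|R\|\le1$ expresses the orthogonality of recursive residuals \citep{BDE}. With a single intercept and one observation per date, $H'$ is the Ces\`aro matrix, and $\|H\|\le2$ is Hardy's inequality as proved by \citet{BHS}.

\subsection{A martingale bound and a pair of opposite slopes}

The next lemma handles predetermined instruments of random length. The one after it supplies the lower bounds.

\begin{lemma}[Self-normalized bound]\label{lem-mart}
Under Assumption~\ref{ass}, for every predetermined $\zeta$ and every constant $a>0$,
\[
\E\left[\frac{(\zeta'u)^2}{\max(a,\|\zeta\|^2)^2}\right]\le\frac{2\sigma^2}{a}.
\]
\end{lemma}

\begin{proof}
Let $s_t=\sum_{r\le t}\zeta_r'u_r$ and $a_t=\max(a,\sum_{r\le t}\|\zeta_r\|^2)$. The sequence $a_t$ is nondecreasing and $a_t$ is $\F_{t-1}$-measurable. Hence
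\[
\E[s_t^2/a_t^2\mid\F_{t-1}]\le s_{t-1}^2/a_{t-1}^2+\sigma^2\|\zeta_t\|^2/a_t^2 .
\]
Take expectations, sum over $t$, and use $\sum_t\|\zeta_t\|^2/a_t^2\le\int_0^\infty\max(a,x)^{-2}\,dx=2/a$.
\end{proof}

\begin{lemma}[Opposite slopes]\label{lem-twin}
Let $A=A^{>}$ be a dated matrix, let $x_0\in\R^n$, and let $B=A+D\Theta$ carry the dates of $A$. Suppose that $\delta>0$ and $\theta\in(0,1)$ satisfy $\delta\|B^{\le}\|<\theta\sigma$. Then $\cP$ contains two Gaussian models, with slopes $\delta$ and $-\delta$, in both of which $X\sim N(x_0,AA')$. The Kullback--Leibler divergence between their laws of $(Y,X)$ is at most
\[
\frac{2\delta^2\,\big(\|Mx_0\|^2+\|B^{>}\|_F^2\big)}{(1-\theta^2)\,\sigma^2}.
\]
If $Mx_0=0$ and $B^{>}=0$, the two laws coincide and $Y$ is independent of $X$.
\end{lemma}

\begin{proof}
Choose $\kappa$ so large that
\[
W=\delta\begin{pmatrix}-B^{\le}/\sigma\\ \Theta/\kappa\end{pmatrix}
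\]
has $\|W\|\le\theta$. For $s\in\{-1,1\}$, let $\xi$ and $g$ be jointly normal, each standard normal, with $\E[g\xi']=sW$. Write $g=(u'/\sigma,\ \alpha_0'/\kappa)'$ and set
\[
\beta=s\delta,\qquad X=x_0+A\xi,\qquad \alpha=\alpha_0-s\delta(D'D)^{-1}D'x_0 .
\]
Let $\F_t$ be generated by $\alpha$, by $u_1,\dots,u_t$, and by the $\xi_j$ with $r(j)\le t$. Since $A=A^{>}$, the treatment is predetermined. The vector $u_t$ is uncorrelated with $\alpha$ and with earlier errors. It is uncorrelated with $\xi_j$ for $r(j)<t$ because $\E[u\xi']=-s\delta B^{\le}$. So $u_t$ is independent of $\F_{t-1}$, and Assumption~\ref{ass} holds.

We have $Y=s\delta(Mx_0+A\xi)+D\alpha_0+u$. Given $\xi$, this is normal with mean
\[
s\delta\{Mx_0+(A+D\Theta-B^{\le})\xi\}=s\delta\,(Mx_0+B^{>}\xi).
\]
Also $\Var(g\mid\xi)=I-WW'\succeq(1-\theta^2)I$. Hence $\Var(Y\mid\xi)$ depends on neither $s$ nor $\xi$, and it dominates $(1-\theta^2)\sigma^2I$. The formula for the divergence between two normal laws with equal covariance gives the bound for $(Y,\xi)$, and therefore for $(Y,X)$. In the last case of the lemma the conditional mean is zero.
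\end{proof}

We also use an elementary fact. For a standard normal vector $\xi$ and a matrix $G\ne0$,
\begin{equation}\label{eq-conc}
\E\big(\|G\xi\|-\|G\|_F\big)^2\le\frac{\Var(\|G\xi\|^2)}{\|G\|_F^2}=\frac{2\|G'G\|_F^2}{\|G\|_F^2}\le2\|G\|^2 .
\end{equation}

\section{Estimation Under Feedback}\label{sec-est}

\subsection{Least squares: the worst-case Nickell bias}

\begin{theorem}[Risk of least squares]\label{thm-ols}
For every design and every $\tau>0$, $\risk(\hbeta)\le\sqrt\Lambda+\sqrt2$. Along any sequence of designs with $\Lambda\to\infty$, $\risk(\hbeta)/\sqrt\Lambda\to1$ uniformly in $\tau$.
\end{theorem}

\begin{proof}
The vector $\zeta=R'X=\sum_t\Delta_tM_tX$ is predetermined, and $\|\zeta\|=\|R'MX\|\le\htau$. Since $M=R+MH$,
\begin{equation}\label{eq-ols}
\hbeta-\beta=\frac{(MX)'(MHu)}{\htau^2}+\frac{\zeta'u}{\htau^2}.
\end{equation}
Multiply by $\ind\{\htau\ge\tau\}$. The first term is then at most $\|MHu\|/\tau$ in absolute value, so its $L^2$ norm is at most $\sigma\sqrt\Lambda/\tau$. The second has $L^2$ norm at most $\sqrt2\,\sigma/\tau$, by Lemma~\ref{lem-mart} with $a=\tau^2$. This proves the upper bound.

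For the lower bound, write $H=(D\Theta)^{\le}$ and let $A=H-D\Theta$, so that $A=A^{>}$ and $MA=MH$. Fix $\epsilon\in(0,1)$. Take $\alpha=0$, $u\sim N(0,\sigma^2I)$ and $X=cAu$, where $c=\tau/\{(1-\epsilon)\sigma\sqrt\Lambda\}$. This treatment is predetermined, and $MX=cMHu$. By \eqref{eq-conc} and $\|MH\|\le2$, we have $\Pp(\htau\ge\tau)\ge1-8/(\epsilon^2\Lambda)$. The first term of \eqref{eq-ols} equals $1/c$. Hence
\[
\risk(\hbeta)\ge(1-\epsilon)\sqrt\Lambda\;\Pp(\htau\ge\tau)^{1/2}-\sqrt2 .
\]
Let $\Lambda\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{remark}[Accuracy and size]\label{rem-size}
\citet{SY} give thresholds for the accuracy of an estimator and for the size of a test. Only the first kind exists here. In the model just constructed, $\htau(\hbeta-\beta)/\sigma=(1+o_p(1))\sqrt\Lambda$, and the residual sum of squares is at most $u'Mu$. The degrees-of-freedom-corrected $t$-statistic therefore diverges, however large $\tau$ is.
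\end{remark}

\subsection{All estimators: the exact threshold}\label{sec-main}

\begin{theorem}[Minimax risk under unrestricted feedback]\label{thm-main}
The following statements hold for every design.
\begin{enumerate}[label=(\roman*)]
\item For every $\tau>0$ and every estimator $b$,
\[
\risk(b)\ge\max\big\{1,\ \sqrt\Gamma-3\,\Gamma^{1/6}\big\}.
\]
This remains true if the supremum in \eqref{eq-risk} is restricted to Gaussian models.
\item There is an instrument $q$ with $D'q=0$, linear in $X$ with coefficients that depend only on the design, such that $\widetilde\beta=q'Y/q'X$ satisfies
\[
\risk(\widetilde\beta)\le\sqrt\Gamma+22\,(1+\Gamma)^{3/10}\qquad\text{for all }\tau,\sigma>0 .
\]
\item If two models in $\cP$ with slopes $\beta_1$ and $\beta_2$ give the same law of $(Y,X)$, then
\[
(\beta_1-\beta_2)^2\,\E\htau^2\le4\sigma^2\Gamma .
\]
The right side cannot be replaced by a smaller number, even among Gaussian models.
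\end{enumerate}
\end{theorem}

Parts (i) and (iii) rest on Lemma~\ref{lem-twin}. Part (ii) needs two more lemmas. The first shows that the program \eqref{eq-Gamma} is stable when the columns are only approximately truncated, with constants that do not depend on the design. The second turns this stability into a matrix inequality, from which the instrument is read off.

\begin{lemma}[Stability]\label{lem-stab}
Let $B$ be a dated matrix with $\|B\|\le1$ such that $B^{\le}$ is truncated. For every $\epsilon\in(0,1]$,
\[
\|MB\|_F\le(1+\epsilon)\sqrt\Gamma+\frac5\epsilon\,\|B^{>}\|_F .
\]
\end{lemma}

\begin{proof}
Order the $m$ columns by date, and write $V=B^{\le}$ and $L=B^{>}$. The matrix $V$ is truncated but its norm may be large. We first repair the norm and then restore the truncated form.

\textbf{Step 1: the norm.} Since $V=B-L$,
\[
V'V\preceq(1+\epsilon)B'B+(1+1/\epsilon)L'L\preceq(1+\epsilon)(I+L'L/\epsilon).
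\]
Let $I+L'L/\epsilon=G'G$ be the Cholesky factorization, with $G$ upper triangular. The number $G_{jj}^2$ is the minimum of $a'G'Ga$ over vectors with $a_j=1$ and $a_k=0$ for $k>j$. Hence $G_{jj}\ge1$, and
\[
\|G-I\|_F^2=\tr(G'G)-2\tr G+m\le\|L\|_F^2/\epsilon .
\]
Put $U=VG^{-1}/(1+\epsilon)$ and $F=U-V/(1+\epsilon)=U(I-G)$. Then
\begin{equation}\label{eq-UF}
\|U\|^2\le\frac1{1+\epsilon},\qquad \|F\|_F^2\le\frac{\|L\|_F^2}{\epsilon(1+\epsilon)} .
\end{equation}
Column $j$ of $U$ is a combination of columns $1,\dots,j$ of $V$, so it vanishes after date $r(j)$.

\textbf{Step 2: the truncated form.} Let $z_1,\dots,z_m\in\R^n\times\R^m$ be the columns of
\[
\begin{pmatrix}U\\ (I-U'U)^{1/2}\end{pmatrix}.
\]
They are orthonormal. Define the increasing subspaces
\[
\mathcal H_j=\operatorname{span}\{z_k:k<j\}+\{(w,0):w\in\col(M_{r(j)})\},
\]
and let $\pi_j$ be the projection of $z_j$ onto $\mathcal H_j$.

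Take any $y=\sum_{k<j}a_kz_k+(w,0)$ in $\mathcal H_j$. Since $V_{\cdot j}\in\cL_{r(j)}$ is orthogonal to $w$, we have $z_j'y=U_{\cdot j}'w=F_{\cdot j}'w$. The norm of $y$ is at least the distance from $(w,0)$ to the span of all the $z_k$. Thus
\[
\|y\|^2\ge\|w\|^2-\|U'w\|^2\ge\frac{\epsilon}{1+\epsilon}\|w\|^2 .
\]
It follows that $\|\pi_j\|^2\le\|F_{\cdot j}\|^2(1+\epsilon)/\epsilon$. By \eqref{eq-UF}, $\sum_j\|\pi_j\|^2\le\|L\|_F^2/\epsilon^2$.

The vectors $z_j-\pi_j$ have norm at most one. They are pairwise orthogonal, because $z_k-\pi_k\in\mathcal H_j$ for $k<j$. Let the columns of $V^\circ$ be their first $n$ coordinates, so that $\|V^\circ\|\le1$. Column $j$ of $V^\circ$ vanishes after date $r(j)$ and is orthogonal to $\col(M_{r(j)})$, so it lies in $\cL_{r(j)}$. Hence $V^\circ$ is feasible in \eqref{eq-Gamma}, and
\[
\|MU\|_F\le\|MV^\circ\|_F+\|U-V^\circ\|_F\le\sqrt\Gamma+\|L\|_F/\epsilon .
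\]
Finally, $B=(1+\epsilon)(U-F)+L$, so
\[
\|MB\|_F\le(1+\epsilon)\sqrt\Gamma+\Big(\frac{1+\epsilon}\epsilon+\sqrt{\frac{1+\epsilon}{\epsilon}}+1\Big)\|L\|_F .
\]
The factor in parentheses is at most $5/\epsilon$.
\end{proof}

Let $\mathcal C$ be the linear space of $n\times n$ matrices $C$ with $\Delta_tC=\Delta_tCM_t$ for every $t$. For $C\in\mathcal C$, the vector $CX$ is predetermined and $CD=0$.

\begin{lemma}[Dual certificate]\label{lem-dual}
Let $\epsilon\in(0,1]$ and $\lambda=50/\epsilon^3$. There are $C\in\mathcal C$ and $Z\succeq0$ with $\tr Z\le(1+\epsilon)^3\Gamma$ such that
\begin{equation}\label{eq-lmi}
Z+C+C'\succeq M+C'C/\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Omega(C)=M+C'C/\lambda-C-C'$ and $f(C,S)=\tr\{\Omega(C)S\}$, for $C\in\mathcal C$ and $0\preceq S\preceq I$. The maximum of $f$ over $S$ is the trace of the positive part of $\Omega(C)$. This maximum is continuous in $C$, and it is coercive because it is at least $f(C,I)$. So it has a minimizer $C$. Taking $Z$ to be the positive part of $\Omega(C)$ gives \eqref{eq-lmi}.

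The function $f$ is continuous, convex in $C$ and linear in $S$, and $S$ ranges over a compact convex set. The minimax theorem \citep{Sion} therefore gives $\tr Z=\sup_S\inf_Cf(C,S)$. It remains to find, for each $S$, some $C_S\in\mathcal C$ with $f(C_S,S)\le(1+\epsilon)^3\Gamma$.

The spaces $\mathcal K_t=\col(S^{1/2}M_t)$, $0\le t\le T$, increase with $t$. Put $\mathcal K_{T+1}=\R^n$. For $r=0,\dots,T$, choose an orthonormal basis of $\mathcal K_{r+1}\cap\mathcal K_r^\perp$ and give its vectors the date $r$. Together they form an orthogonal matrix $O$. Let $B=S^{1/2}O$ with the same dates, so that $BB'=S$ and $\|B\|\le1$. A column of $O$ with date $r$ is orthogonal to $\mathcal K_r$. Hence $M_{r(j)}B_{\cdot j}=0$ for every $j$, which says that $B^{\le}$ is truncated.

The columns of $O$ with date below $t$ span $\mathcal K_t$, and the others are orthogonal to it. The projection onto $\mathcal K_t$ is $(M_tS^{1/2})^\dagger M_tS^{1/2}$, where $\dagger$ denotes the Moore--Penrose inverse. Consequently
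\[
C_S=\lambda\sum_t\Delta_tS^{1/2}(M_tS^{1/2})^\dagger M_t
\]
belongs to $\mathcal C$ and satisfies $C_SB=\lambda B^{>}$. Thus
\[
f(C_S,S)=\|MB\|_F^2+\|C_SB\|_F^2/\lambda-2\langle C_SB,B\rangle=\|MB\|_F^2-\lambda\|B^{>}\|_F^2 .
\]
By Lemma~\ref{lem-stab} and the inequality $(x+y)^2\le(1+\epsilon)x^2+(2/\epsilon)y^2$, this is at most $(1+\epsilon)^3\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
\textbf{Part (i).} Take $\alpha=0$, normal errors, and a nonrandom $X=MX$ of norm $\tau$. This is a normal location problem with minimax mean squared error $\sigma^2/\tau^2$, so $\risk(b)\ge1$.

Now suppose $\Gamma>0$, and let $V=(D\Theta)^{\le}$ attain \eqref{eq-Gamma}. For $c>0$ and $0<\delta<\sigma/c$, apply Lemma~\ref{lem-twin} with $x_0=0$, $A=c(V-D\Theta)$ and $B=cV$. Since $B^{>}=0$, the slopes $\pm\delta$ give the same law of the data. Under this law $\htau$ is distributed as $c\|MV\xi\|$, with $\xi$ standard normal. Because $(b-\delta)^2+(b+\delta)^2\ge2\delta^2$, one of the two models has
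\[
\E\big[(b-\beta)^2\ind\{\htau\ge\tau\}\big]\ge\delta^2\,\Pp(\htau\ge\tau).
\]
The claim is trivial unless $\Gamma>27$. In that case choose $c$ so that $\tau/c=\sqrt\Gamma-\Gamma^{1/6}$. By \eqref{eq-conc} and Markov's inequality, $\Pp(\htau\ge\tau)\ge1-2\Gamma^{-1/3}$. Letting $\delta\uparrow\sigma/c$ gives
\[
\risk(b)\ge(\sqrt\Gamma-\Gamma^{1/6})(1-2\Gamma^{-1/3})\ge\sqrt\Gamma-3\Gamma^{1/6}.
\]

\textbf{Part (ii).} Take $(Z,C)$ from Lemma~\ref{lem-dual} and put $\zeta=CX$. For $\gamma\in\R^d$, the vector $v=X-D\gamma$ satisfies $Cv=\zeta$ and $Mv=MX$. So \eqref{eq-lmi} gives
\begin{equation}\label{eq-path}
v'Zv+2\zeta'v\ge\htau^2+\|\zeta\|^2/\lambda\qquad\text{for every }\gamma .
\end{equation}
The left side is a convex quadratic in $\gamma$ that is bounded below. It is therefore minimized at $\gamma=(D'ZD)^\dagger D'(Z+C)X$. With this $\gamma$, define
\[
q=Zv+\zeta .
\]
This is linear in $X$, and the first-order condition reads $D'q=0$. Hence $q'X=q'v$, and \eqref{eq-path} yields
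\begin{equation}\label{eq-denom}
2q'X\ge v'Zv+\htau^2+\|\zeta\|^2/\lambda .
\end{equation}
In particular, $\widetilde\beta$ is defined whenever $\htau>0$.

The error is $\widetilde\beta-\beta=(v'Zu+\zeta'u)/q'X$. On the event $\htau\ge\tau$, inequality \eqref{eq-denom} implies both $q'X\ge\tau\sqrt{v'Zv}$ and $q'X\ge\max(\lambda\tau^2,\|\zeta\|^2)/(2\lambda)$. By the Cauchy--Schwarz inequality,
\[
|\widetilde\beta-\beta|\,\ind\{\htau\ge\tau\}\le\frac{\sqrt{u'Zu}}{\tau}+\frac{2\lambda\,|\zeta'u|}{\max(\lambda\tau^2,\|\zeta\|^2)} .
\]
Use $\E[u'Zu]\le\sigma^2\tr Z$ for the first term, and Lemma~\ref{lem-mart} with $a=\lambda\tau^2$ for the second. This gives
\begin{equation}\label{eq-finite}
\risk(\widetilde\beta)\le\sqrt{\tr Z}+\sqrt{8\lambda}\le(1+2\epsilon)\sqrt\Gamma+20\,\epsilon^{-3/2},
\end{equation}
since $(1+\epsilon)^{3/2}\le1+2\epsilon$ on $(0,1]$. The choice $\epsilon=(1+\Gamma)^{-1/5}$ proves the claim.

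\textbf{Part (iii).} Assume $\beta_1\ne\beta_2$. Apply the Gram--Schmidt procedure in $L^2$ to the coordinates of $X$ in order of date, and discard zero residuals. Give the date $t-1$ to each variable produced from $X_t$. Then $X=A\xi$ with $\E[\xi\xi']=I$ and $A=A^{>}$. In both models $\xi$ is the same function of $X$, and $\xi_j$ is $\F_{r(j)}$-measurable.

Let $U_k$ be the value of $\E[u\xi']$ in model $k$. Assumption~\ref{ass} gives $U_k^{>}=0$ and $\|U_k\|\le\sigma$. The moment $\E[MY\xi']=\beta_kMA+MU_k$ is common to the two models. Hence $V=(U_2-U_1)/(\beta_1-\beta_2)$ satisfies $MV=MA$, so $V=A+D\Theta$ for some $\Theta$. Then $V=V^{\le}=(D\Theta)^{\le}$ is truncated, and
\[
\E\htau^2=\|MV\|_F^2\le\Gamma\|V\|^2\le4\sigma^2\Gamma/(\beta_1-\beta_2)^2 .
\]
The pair in part (i) has $(\beta_1-\beta_2)^2\E\htau^2=4\delta^2c^2\Gamma$, which tends to $4\sigma^2\Gamma$ as $\delta\uparrow\sigma/c$.
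\end{proof}

\begin{corollary}[The threshold]\label{cor-threshold}
Say that the cutoff $\tau^2$ guarantees accuracy $\eta$ for $b$ if $\E[(b-\beta)^2\ind\{\htau\ge\tau\}]\le\eta^2$ throughout $\cP$.
\begin{enumerate}[label=(\roman*)]
\item Along any sequence of designs with $\Lambda\to\infty$, the infimum of the cutoffs that guarantee accuracy $\eta$ for some estimator is $(1+o(1))\,\Gamma\sigma^2/\eta^2$. For least squares it is $(1+o(1))\,\Lambda\sigma^2/\eta^2$.
\item Fix $\sigma$ and take any sequence of designs and cutoffs. Some estimator is guaranteed an accuracy tending to zero if and only if $\tau^2/(1+\Lambda)\to\infty$. In that case least squares is such an estimator.
\end{enumerate}
\end{corollary}

\begin{proof}
The guarantee holds exactly when $\tau\ge\risk(b)\,\sigma/\eta$. Apply Theorems~\ref{thm-ols} and~\ref{thm-main} together with $\Lambda/4\le\Gamma\le\Lambda$.
\end{proof}

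\begin{remark}[The least favorable feedback]
In the pair used for part (i), $Y$ is independent of the whole treatment path. Pooled, within and first-difference regressions all have population slope zero, and so do all leads and lags of the treatment. Agreement among these specifications is therefore no evidence against this feedback.
\end{remark}

\begin{remark}[Computing the instrument]
By a Schur complement, \eqref{eq-lmi} is a linear matrix inequality in $(Z,C)$. Minimizing $\tr Z$ subject to it is a semidefinite program that involves only the design. The first inequality in \eqref{eq-finite} holds for every $\lambda>0$ and every feasible pair, so each solution comes with its own finite-sample guarantee. The constant $22$ covers all designs at once and has not been optimized.
\end{remark}

\subsection{A given treatment process: the concentration parameter}\label{sec-mu}

Theorem~\ref{thm-main} describes what can be promised from $\htau^2$ alone. More may be possible if the dynamics of the treatment are known. Let $\cP(x_0,\Sigma)$ be the set of models in $\cP$ with $X\sim N(x_0,\Sigma)$. This fixes the marginal law of the treatment and leaves its dependence on $\alpha$ and on past errors unknown.

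Apply the Gram--Schmidt procedure to $X-x_0$, with dates as in the proof of Theorem~\ref{thm-main}(iii). This gives
\[
X=x_0+A\xi,\qquad \xi\sim N(0,I),\qquad A=A^{>},
\]
where $\xi_j$ is an affine function of $X_1,\dots,X_{r(j)+1}$. The columns of $A$ are the impulse responses of the treatment. Define
\begin{equation}\label{eq-mu}
\mu=\|Mx_0\|+\min_{\Theta}\,\max\big\{\|A+D\Theta\|,\ \|(A+D\Theta)^{>}\|_F\big\}.
\end{equation}
This number is positive unless $MX=0$ almost surely.

\begin{theorem}[Optimal rate for each Gaussian treatment law]\label{thm-mu}
There is an absolute constant $c_1$ such that the following statements hold for every design and every $(x_0,\Sigma)$ with $\mu>0$.
\begin{enumerate}[label=(\roman*)]
\item For every estimator $b$, some Gaussian model in $\cP(x_0,\Sigma)$ has
\[
\Pp\big(|b-\beta|\ge\sigma/(5\mu)\big)\ge3/8 .
\]
\item There is an instrument $q$ with $D'q=0$, affine in $X$ with coefficients that depend only on the design and on $(x_0,\Sigma)$, such that $\check\beta=q'Y/q'X$ satisfies
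\[
\Pp\big(|\check\beta-\beta|>s\,\sigma/\mu\big)\le c_1s^{-1/3}
\]
for all $s>0$ and all models in $\cP(x_0,\Sigma)$.
\end{enumerate}
\end{theorem}

The proof uses a special case of \citet[Theorem~8]{CW}. There is an absolute constant $c_0$ such that every nonzero polynomial $f$ of degree at most two in a standard normal vector satisfies
\begin{equation}\label{eq-cw}
\Pp\big(|f|\le\epsilon\,\E|f|\big)\le c_0\sqrt\epsilon\qquad\text{for all }\epsilon>0 .
\end{equation}

\begin{proof}
\textbf{Part (i).} Let $B=A+D\Theta$ attain the minimum in \eqref{eq-mu}. Then
\[
\|B^{\le}\|\le\|B\|+\|B^{>}\|_F\le2\mu,\qquad \|Mx_0\|^2+\|B^{>}\|_F^2\le\mu^2 .
\]
Apply Lemma~\ref{lem-twin} with $\delta=\sigma/(5\mu)$ and $\theta=1/2$. The divergence is at most $8/75$, so by Pinsker's inequality the total variation distance is below $1/4$. The events $|b-\delta|<\delta$ and $|b+\delta|<\delta$ are disjoint. Hence the two error probabilities sum to at least $3/4$.

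\textbf{Part (ii).} The norm $B\mapsto\max\{\|B\|,\|B^{>}\|_F\}$ is the support function of the compact convex set
\[
\big\{K_1+K_2:\ K_2=K_2^{>},\ \ \|K_1\|_*+\|K_2\|_F\le1\big\},
\]
which is therefore its dual unit ball. The minimum in \eqref{eq-mu} is the distance, in this norm, from $A$ to the subspace of matrices $D\Theta$. By the Hahn--Banach theorem, the dual ball contains some $K=K_1+K_2$ with $D'K=0$ and $\langle K,A\rangle=\mu-\|Mx_0\|$. Let $q_0=Mx_0/\|Mx_0\|$, or $q_0=0$ if $Mx_0=0$, and put
\begin{equation}\label{eq-q}
q=q_0+K_1\xi+K_2\xi .
\end{equation}
Then $D'q=0$, so $\check\beta-\beta=q'u/q'X$.

Write $K_1=\sum_k\omega_ka_kb_k'$ for the singular value decomposition. The Cauchy--Schwarz inequality gives
\[
\E|u'K_1\xi|\le\sum_k\omega_k\big\{\E(a_k'u)^2\,\E(b_k'\xi)^2\big\}^{1/2}\le\sigma\|K_1\|_* .
\]
The vector $K_2\xi$ is predetermined, so $\E(u'K_2\xi)^2\le\sigma^2\|K_2\|_F^2$. Also $\E|q_0'u|\le\sigma$. Together these give $\E|q'u|\le2\sigma$.

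The denominator $q'X$ is a polynomial of degree at most two in $\xi$, with mean $q_0'x_0+\langle K,A\rangle=\mu$. By \eqref{eq-cw} and Markov's inequality,
\[
\Pp\big(|\check\beta-\beta|>s\sigma/\mu\big)\le\Pp(|q'X|\le\epsilon\mu)+\Pp(|q'u|>s\epsilon\sigma)\le c_0\sqrt\epsilon+\frac2{s\epsilon}.
\]
Take $\epsilon=s^{-2/3}$.
\end{proof}

\begin{remark}[Relation to internal instruments]
Suppose $Mx_0=0$, and drop the operator norm from \eqref{eq-mu}. By the same duality, what remains is the largest value of $\E[q'X]$ over predetermined instruments $q=K_2\xi$ with $D'q=0$ and $\E\|q\|^2\le1$. This is the first-stage strength of linear instruments built from current and past treatments. The term $K_1\xi$ in \eqref{eq-q} also uses future treatments and is endogenous. No feedback can make its expected absolute contribution to the score exceed $\sigma\|K_1\|_*$.
\end{remark}

\begin{remark}[Relation to the within variation]
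Taking $A+D\Theta=MA$ in \eqref{eq-mu} bounds $\mu$ from above. Applying Lemma~\ref{lem-stab} with $\epsilon=1$ to the rescaled minimizer bounds it from below. The result is
\[
\frac{\E\htau^2}{(2\sqrt\Gamma+5)^2}\le\mu^2\le2\,\E\htau^2 .
\]
So the within variation can overstate the concentration parameter by a factor of order at most $1+\Gamma$.
\end{remark}

\section{Application to Panel Designs}\label{sec-panel}

\subsection{Thresholds in closed form}

Consider $N$ units observed at each of $T\ge2$ dates. The controls are unit effects and date-specific coefficients on a matrix $\Phi$ of unit characteristics, of rank $k<N$. One-way effects have $k=0$, and two-way effects have $k=1$. With group-by-date effects, $k$ is the number of groups. The three-way gravity design is the case in which the units are country pairs and $\Phi$ holds the exporter and importer dummies.

\begin{proposition}[Balanced designs]\label{prop-balanced}
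Let $f_r=\sqrt{r(T-r)/T}$. In the designs just described,
\[
\Lambda=(N-k)\sum_{t=2}^T\frac1t,\qquad
\Gamma=(N-k)\sum_{r=1}^{\lfloor T/2\rfloor}(f_r-f_{r-1})^2 .
\]
The ratio $\Gamma/\Lambda$ equals $1$ at $T=2$ and tends to $1/4$ as $T\to\infty$.
\end{proposition}

\begin{proof}
Let $M_\Phi$ be the annihilator of $\Phi$, and let $\iota_r\in\R^T$ be the indicator of the first $r$ dates. Then $M=M_\Phi\otimes(I-\iota_T\iota_T'/T)$, and $1-h_{it}=(M_\Phi)_{ii}(1-1/t)$. The formula for $\Lambda$ follows from $\Lambda=\tr M-\sum_{i,t}(1-h_{it})$.

Let $m=\lfloor T/2\rfloor$ and $z_r=\max(f_r-f_{r-1},0)$. Since $f$ is concave, $z_r$ is nonincreasing. It is positive exactly for $r\le m$. Also $z'\iota_r\ge f_r$, with equality for $r\le m$.

Each $v\in\cL_r$ has the form $a\otimes\iota_r$ plus a vector annihilated by $M_\Phi\otimes I$. With $Z=M_\Phi\otimes zz'$ we get $v'Mv=f_r^2\,a'M_\Phi a\le v'Zv$. So every feasible $V$ in \eqref{eq-Gamma} satisfies
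\[
\|MV\|_F^2\le\tr(V'ZV)\le\tr Z=(N-k)\|z\|^2 .
\]

For the converse, put $w_r=(z_r-z_{r+1})/f_r\ge0$ for $r\le m$, and $S=\sum_{r\le m}w_r\iota_r\iota_r'$. Then $Sz=z$. The symmetric matrix $S$ has nonnegative entries and is supported on the first $m$ coordinates, where $z$ is positive. The Perron--Frobenius theorem gives $\|S\|=1$. Hence $V=I_N\otimes(\sqrt{w_1}\,\iota_1,\dots,\sqrt{w_m}\,\iota_m)$ is feasible, and
\[
\|MV\|_F^2=(N-k)\sum_{r\le m}w_rf_r^2=(N-k)\,z'Sz=(N-k)\|z\|^2 .
\]

Finally, $z_r\le\sqrt r-\sqrt{r-1}$, so $\|z\|^2\le1+\frac14\sum_{r\le T}1/r$. Together with $\Gamma\ge\Lambda/4$ this gives the limit.
\end{proof}

Both constants in $\Lambda/4\le\Gamma\le\Lambda$ are therefore best possible. For fixed $T$ and $N-k\to\infty$, least squares is asymptotically minimax when $T=2$. Table~\ref{tab} shows how it falls behind in longer panels.

\begin{table}[ht]\centering
\caption{Design quantities in balanced panels, from Proposition~\ref{prop-balanced}. The last row is the ratio of the risk of least squares to the minimax risk, in the limit $N-k\to\infty$.}\label{tab}
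\medskip
\begin{tabular}{lcccccc}
\toprule
$T$ & 2 & 3 & 5 & 10 & 15 & $\to\infty$\\
\midrule
$\Lambda/(N-k)$ & 0.500 & 0.833 & 1.283 & 1.929 & 2.318 & $\sim\log T$\\
$\Gamma/(N-k)$ & 0.500 & 0.667 & 0.840 & 1.045 & 1.156 & $\sim\frac14\log T$\\
$\sqrt{\Lambda/\Gamma}$ & 1.00 & 1.12 & 1.24 & 1.36 & 1.42 & 2\\
\bottomrule
\end{tabular}
\end{table}

The effect is large even in small panels. The application in \citet{Halk} has 19 firms and 15 years. A balanced two-way panel of those dimensions has $\Gamma\approx20.8$. By Theorem~\ref{thm-main}(iii), two slopes that differ by nine textbook standard errors $\sigma/(\E\htau^2)^{1/2}$ can then generate identical data.

\begin{proposition}[Unbalanced and multi-way designs]\label{prop-short}
Suppose that $\col(D)$ contains the dummies of $N$ disjoint units, along with any other effects. Suppose that each unit has a single observation at its first date, and that $M_{ii}\ge1-\bar h$ at these observations. Then $N(1-\bar h)\le\Gamma\le n-d$.
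\end{proposition}

\begin{proof}
Switching off a unit's dummy after its first date leaves a coordinate vector. These $N$ vectors form a truncated matrix $V$ with $\|V\|=1$ and $\|MV\|_F^2\ge N(1-\bar h)$. The upper bound is in Lemma~\ref{lem-compare}.
\end{proof}

This covers worker--firm panels with nonrandom mobility. If the number of units is proportional to $n$ and $\bar h$ is bounded away from one, then $\Gamma\asymp n$. By Corollary~\ref{cor-threshold}, a vanishing error can then be guaranteed only if the within variation per observation, $\tau^2/n$, diverges. Under strict exogeneity $\tau^2\to\infty$ suffices.

\subsection{Concentration parameters}

\begin{example}[Near unit root]
Take one-way effects and $X_{it}=\phi X_{i,t-1}+\xi_{it}$, with $X_{i0}=0$, independent standard normal $\xi_{it}$, and $1-1/T\le\phi\le1$. Then, with absolute constants,
\[
\mu^2\asymp T^2+NT^4(1-\phi)^2 .
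\]
Additional units improve the rate only once $N$ exceeds $\{T(1-\phi)\}^{-2}$.

To verify this, note that each unit's block of $A$ has entries $\phi^{t-s}\in[1/e,1]$ for $t\ge s$. Subtracting one from every entry of each block gives a matrix $B=A+D\Theta$ with $\|B\|\le T$ and $\|B^{>}\|_F^2\le NT^4(1-\phi)^2$. This is the upper bound.

Now take any $B=A+D\Theta$. The nonzero entries in a column of $A$ decrease in steps of at least $(1-\phi)/e$. A column with $l$ such entries therefore contributes at least $(1-\phi)^2(l^3-l)/(12e^2)$ to $\|B^{>}\|_F^2$. The total is of order $NT^4(1-\phi)^2$. Next let $g$ be the normalized contrast between the last and the first $m=\lfloor T/2\rfloor$ dates of one unit. Since $D'g=0$,
\[
\|B\|^2\ge\|A'g\|^2\ge\frac1{2me^2}\sum_{l\le m}l^2\ge\frac{m^2}{6e^2}.
\]
\end{example}

\begin{example}[A parametric rate that both standard methods miss]
Take two-way effects, with $T\ge2$ fixed and $N$ even. Let $X_{it}=W_{it}+\ell_iW_{0t}$. The processes $W_0,\dots,W_N$ are independent standard Gaussian random walks, equal to zero at date one. The loadings $\ell_i=\pm1$ are known and sum to zero.

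The unit vector $g$ with entries $\pm\ell_i/\sqrt{2N}$ at dates two and one satisfies $D'g=0$. Hence $\mu^2\ge\Var(g'X)=(N+1)/2$. By Theorem~\ref{thm-mu}, $\check\beta-\beta=O_p(N^{-1/2})$ under every feedback compatible with this law.

Now let the errors be i.i.d.\ $N(0,\sigma^2)$, let $W_{i,t+1}-W_{it}=u_{it}/\sigma$ for $i\ge1$, and let $W_0$ be independent of the errors. The law of large numbers gives $X'Mu/N\to_p-\sigma(T-1)/2$, while $\htau^2=O_p(N)$. So least squares is inconsistent. In the natural filtration, $\E[X_T\mid\F_{t-1}]=X_t$. Any square-integrable predetermined instrument $\zeta$ with $D'\zeta=0$ has $\sum_t\zeta_t=0$, and therefore
\[
\E[\zeta'X]=\E\Big[\sum_t\zeta_t'X_T\Big]=0 .
\]
Every such instrument is irrelevant, including those built from lagged outcomes.
\end{example}

\section{Discussion}\label{sec-disc}

The analogy between FE saturation and weak identification holds once the treatment can react to past outcomes. The variation needed for a given accuracy is then multiplied by $\Gamma$, to first order, and no choice of estimator avoids this. For a known Gaussian treatment process, the role of the concentration parameter is played by $\mu^2$.

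For applied work, the simplest use of the results is to report $\Lambda$ next to $\htau^2$ whenever feedback is plausible. It requires one leverage calculation per date. It bounds the risk of least squares in finite samples, and it determines $\Gamma$ within a factor of four. If the resulting bound is too wide to be useful, a substantially better guarantee must rest on further information, such as the dynamics of the treatment.

The results have limits. The design is nonrandom, which excludes mobility that responds to past shocks. The errors are serially uncorrelated and the treatment is scalar. Theorem~\ref{thm-main} is exact only to first order, and its universal remainder is small only for very large $\Gamma$. Theorem~\ref{thm-mu} holds up to constants and takes the law of the treatment as known. We have not determined the cost of learning that law in a general design.

\appendix

\section{An Anderson--Rubin Statistic and Its Validity Under Feedback}\label{app-ar}

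The Gaussian law in Section~\ref{sec-mu} can serve as a working model that affects the length of a confidence set but not its coverage. Fix $(x_0,\Sigma)$ with $\mu>0$. Compute $\xi$ from $X$ by the affine formulas that this law implies, and form $q$ as in \eqref{eq-q}. Put
\[
\zeta=q_0+K_2\xi,\qquad
\widehat s=\big\{\xi'(K_1'K_1)^{1/2}\xi\big\}^{1/2}+\sqrt2\,\max(1,\|\zeta\|^2),
\]
and, for a known bound $\sigma$, define
\[
\mathrm{AR}(\beta_0)=\frac{\{q'(Y-X\beta_0)\}^2}{2\sigma^2\,\widehat s^{\,2}},\qquad
\mathcal I_p=\{\beta_0:\mathrm{AR}(\beta_0)\le1/p\}.
\]

\begin{theorem}[Uniform validity and optimal length]\label{thm-ar}
Let $p\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item In every model in $\cP$, whatever the law of $X$, $\Pp(\beta\in\mathcal I_p)\ge1-p$.
\item In every model in $\cP(x_0,\Sigma)$ and for every $s>0$, the length of $\mathcal I_p$ exceeds $s\sigma/(\mu\sqrt p)$ with probability at most $c_2s^{-1/3}$. The constant $c_2$ is absolute.
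\item Take any confidence set with coverage at least $1-p$ on $\cP(x_0,\Sigma)$. In some model of that class, its diameter is at least $2\sigma/(5\mu)$ with probability at least $3/4-2p$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), note that $D'q=0$ and $\zeta$ is predetermined under every law of $X$. At the true slope, $q'(Y-X\beta)=u'K_1\xi+\zeta'u$. With $K_1=\sum_k\omega_ka_kb_k'$ as before, define
\[
\nu_1=\Big\{\sum_k\omega_k(a_k'u)^2\Big\}^{1/2},\qquad
\nu_2=\frac{|\zeta'u|}{\sqrt2\,\max(1,\|\zeta\|^2)} .
\]
The Cauchy--Schwarz inequality gives $|u'K_1\xi|\le\nu_1\{\xi'(K_1'K_1)^{1/2}\xi\}^{1/2}$. Hence $|q'u|\le\widehat s\,\max(\nu_1,\nu_2)$. We have $\E\nu_1^2\le\sigma^2\|K_1\|_*\le\sigma^2$, and $\E\nu_2^2\le\sigma^2$ by Lemma~\ref{lem-mart}. So $\E[\mathrm{AR}(\beta)]\le1$, and Markov's inequality gives (i).

For (ii), the length is $2\sigma\widehat s\sqrt{2/p}\,/|q'X|$. Under the working law $\E\|\zeta\|^2\le2$, so $\E\widehat s\le1+3\sqrt2$. Combine Markov's inequality with \eqref{eq-cw}, as in the proof of Theorem~\ref{thm-mu}(ii).

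For (iii), use the two models in the proof of Theorem~\ref{thm-mu}(i). Their total variation distance is below $1/4$. Under either one, the set therefore contains both slopes $\pm\sigma/(5\mu)$ with probability at least $1-2p-1/4$.
\end{proof}

\end{document}
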